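# Adaptive Coordinate Selection for Compressible Solutions: Acceleration Without Momentum and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much coordinate descent can gain by adapting its probabilities, for every profile of the solution. The criterion is convex and coordinatewise smooth in $N$ variables, with an optional lasso penalty. For a vector $\boldsymbol z$, let $T$ be the smallest integer $s\ge1$ for which its best $s$-term approximation error is at most $s\sqrt\varepsilon$. Given a target value that $\boldsymbol z$ meets and a bound $\rho\ge\max(\|\boldsymbol z\|_1,\sqrt\varepsilon)$, our algorithm comes within $\varepsilon$ of the target in $O(NT+\rho^2\Lambda^2/\varepsilon)$ expected steps, where $\Lambda$ is logarithmic in the relative accuracy. Each step computes one partial derivative and either makes the ordinary coordinate update or skips it. No momentum is used and no incoherence is assumed. Conversely, for every $\boldsymbol z$ and $\varepsilon\le\|\boldsymbol z\|_2^2/8$, any rule for selecting such updates needs $\Omega(NT+\|\boldsymbol z\|_1^2/\varepsilon)$ steps on some smooth convex criterion minimized by a permutation of $\boldsymbol z$. Nonadaptive rules need $\Omega(N\|\boldsymbol z\|_2^2/\varepsilon)$. So, when $N\ge\rho^2\Lambda^2/\varepsilon$, adaptation lowers the worst-case number of passes to exactly the order of $T$. This is at most the accelerated order $\|\boldsymbol z\|_2/\sqrt\varepsilon$, and much less for compressible solutions.**

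***Index Terms*—coordinate descent, adaptive probabilities, sparse approximation, lasso, lower bounds**

## I. Introduction

Randomized coordinate descent (RCD) is a standard tool for large least-squares (LS) and lasso problems [2], [3]. With uniform probabilities, it reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ passes over the coordinates [4]. Momentum reduces this to $O(1/\sqrt\varepsilon)$ [3], [5]. Both methods visit the few important coefficients of a sparse solution no more often than the others. Probabilities based on column norms [6] do not help when the norms are equal, and the best fixed probabilities depend on the unknown solution [7].

Onose and Dumitrescu [1] proposed to learn the probabilities during the descent. Each coordinate receives a minimum probability, plus a share given by a matching pursuit score. Their simulations support the idea, but their convergence proof uses only the minimum probability and so cannot show any benefit of adaptation. This leaves a basic question: how much faster can coordinate descent be made, on a sparse or nearly sparse solution, by choosing the coordinates well?

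In this paper we answer that question. Let $\sigma_s(\boldsymbol z)$ be the Euclidean norm of $\boldsymbol z$ after its $s$ largest entries in magnitude are removed, and define

$$T_\varepsilon(\boldsymbol z)=\min\{s\in\mathbb N,\ s\ge1:\ \sigma_s(\boldsymbol z)\le s\sqrt\varepsilon\}.\tag{1}$$

Consider the coordinatewise smooth convex criteria with known minimum value whose solution is some permutation of $\boldsymbol z$. For every $\boldsymbol z$ and $\varepsilon\le\|\boldsymbol z\|_2^2/8$, we show that the best selection rule needs, in the worst case, on the order of

$$N\,T_\varepsilon(\boldsymbol z)+\|\boldsymbol z\|_1^2/\varepsilon\tag{2}$$

steps. The first term is the cost of finding the important coordinates and is determined up to a constant. The second is the cost of adjusting their values and is determined up to a squared logarithm.

The upper bound is attained by a rule of the kind proposed in [1], although not by the rule used there. A coordinate's probability is a floor plus its share of the relative decrease obtained so far. A simple test discards short updates that lead away from zero. The algorithm needs a target value and an $\ell_1$ bound, but nothing about the sparsity or decay of the solution.

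Rewarding a coordinate for the decrease it produces goes back to Glasmachers and Dogan [8]. Later adaptive rules used duality gaps [9], gradient bounds [10] or bandit estimates [11]. To our knowledge, none was shown to improve the worst-case order $1/\varepsilon$ of the number of passes. The closest rates come from full gradient methods. Ouyang [12] obtained $O(\varepsilon^{-1/3})$ gradient evaluations for quadratics on the $\ell_1$ ball. Martínez-Rubio et al. [13] obtained $\tilde O(\varepsilon^{-q/(q+2)})$ for smooth convex functions on $\ell_q$ balls with $1\le q<2$. Those methods solve auxiliary problems, and their bounds involve the Lipschitz constant of the full gradient, which can be $N$ times the coordinatewise one. Their exponents reappear as special cases of (1), which also covers $q<1$, exponential decay and exact sparsity.

We borrow several ideas. The use of a target value is Polyak's [14], and the separate treatment of updates toward zero is related to forward-backward greedy selection [15]. The analysis uses a doubling argument in the spirit of Clarkson [16] and a logarithmic sum familiar from online learning [17]. The lower bounds build on Nesterov's chain function [18].

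Section II states the problem. Section III presents the algorithm and its convergence theorem. Section IV gives the lower bounds and comparisons. The proofs are in the Appendices.

## II. Problem formulation

We minimize over $\mathbb R^N$ the criterion

$$F(\boldsymbol x)=f(\boldsymbol x)+\sum_{i=1}^N\gamma_i|x_i|,\qquad \gamma_i\ge0,\tag{3}$$

where $f$ is convex, differentiable and satisfies

$$|\partial_if(\boldsymbol x+t\boldsymbol e_i)-\partial_if(\boldsymbol x)|\le|t|\quad\text{for all }\boldsymbol x,\ t,\ i.\tag{4}$$

Other coordinatewise Lipschitz constants are reduced to (4) by scaling the variables. The main example is $f(\boldsymbol x)=\frac12\|\boldsymbol b-\boldsymbol A\boldsymbol x\|_2^2$ with unit norm columns, which gives the LS and weighted lasso criteria of [1] at a fixed time. The matrix may be arbitrarily coherent or rank deficient.

We are given a target $\bar F$, a radius $\rho$ and an accuracy $0<\varepsilon\le\rho^2$. A *reference vector* is any $\boldsymbol z$ such that

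$$F(\boldsymbol z)\le\bar F,\qquad\|\boldsymbol z\|_1\le\rho.\tag{5}$$

It need not be a minimizer. In a noisy LS problem it can be the true parameter vector, with $2\bar F$ a bound on the noise energy.

Starting from $\boldsymbol x=\boldsymbol0$, we want to make the gap $\Delta=F(\boldsymbol x)-\bar F$ at most $\varepsilon$. A *step* is the inspection of one coordinate, whether or not it is then changed, and a *pass* is $N$ steps. We denote

$$\Lambda=1+\ln\frac{\max\{F(\boldsymbol0)-\bar F,\ \rho^2\}}{\varepsilon}.\tag{6}$$

## III. Credit-based RCD algorithm

### A. Coordinate step

With $g_i=\partial_if(\boldsymbol x)$, the usual update of coordinate $i$ and its guaranteed decrease are

$$d_i=\arg\min_d\left\{g_id+\tfrac12d^2+\gamma_i|x_i+d|\right\},\tag{7}$$

$$\delta_i=\gamma_i(|x_i|-|x_i+d_i|)-g_id_i-\tfrac12d_i^2.\tag{8}$$

By (4), adding $d_i$ to $x_i$ decreases $F$ by at least $\delta_i$. For LS and lasso with unit norm columns, (7) is exact minimization along the coordinate and the decrease equals $\delta_i$.

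We call the coordinate *admissible* if

$$|d_i|\ge\frac{\Delta}{2\rho}\qquad\text{or}\qquad d_ix_i<0.\tag{9}$$

An update satisfying the first condition is called *long*. Only admissible coordinates are updated. This prevents the exploration from spreading many small coefficients over the vector.

### B. Adapting the probabilities

Each coordinate holds a credit $w_i$, initially zero. When coordinate $i$ is drawn, its credit grows by

$$r_i=\begin{cases}\min\{\delta_i/\Delta,\,1\},& i\text{ admissible},\\0,&\text{otherwise.}\end{cases}\tag{10}$$

With $W=\sum_iw_i$, the probabilities are

$$\pi_i=\frac1{2N}+\frac{w_i}{2W},\tag{11}$$

and $\pi_i=1/N$ as long as $W=0$. Since the decreases are relative, early and late progress receive comparable weight.

**Algorithm 1: CRCD, credit-based randomized coordinate descent**

1. Parameters: $\bar F$, $\rho$, $\varepsilon$.
2. Initialize $\boldsymbol x=\boldsymbol0$, $\boldsymbol w=\boldsymbol0$, $\Delta=F(\boldsymbol0)-\bar F$.
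3. While $\Delta>\varepsilon$:
   - Draw $i$ with the probabilities (11) and compute $d_i$, $\delta_i$.
   - If (9) holds, set $w_i\leftarrow w_i+r_i$, then $x_i\leftarrow x_i+d_i$ and $\Delta\leftarrow F(\boldsymbol x)-\bar F$.

### C. Complexity

A step changes at most one credit, so sampling takes $O(\log N)$ operations with a tree of partial sums. For LS and lasso with a stored residual, the remaining work is proportional to the number of nonzeros in one column. The gap is updated by subtracting $\delta_i$. For a general $f$, the criterion must be evaluated after each update.

### D. Convergence

*Theorem 1:* Under the assumptions of Section II, let $\tau$ be the number of steps made by CRCD. For every reference vector $\boldsymbol z$,

$$E\{\tau\}\le36\,N\,T_\varepsilon(\boldsymbol z)+1100\,\frac{\rho^2\Lambda^2}{\varepsilon}.\tag{12}$$

The output has at most $1+8\rho^2/\varepsilon$ nonzero entries. ■

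The proof is in Appendix A. The algorithm does not depend on $\boldsymbol z$, so (12) holds for the most compressible vector satisfying (5). The second term does not depend on $N$.

The proof separates two situations. A coordinate may offer a decrease that is large compared with its credit and floor. Over the whole run, this lasts at most four passes in expectation for each coordinate. At all other times it is sampled often enough for the decrease it offers. We pay the four passes in full for the $s$ largest coefficients of $\boldsymbol z$, and treat all the others together through their norm $\sigma_s(\boldsymbol z)$.

### E. Choice of parameters

Overestimating $\rho$ affects only the second term of (12).

If no target is known and $F\ge0$, it can be found by bisection. Fix $\boldsymbol z$ with $\|\boldsymbol z\|_1\le\rho$. Let the step budget $B$ be at least twice the right side of (12), with $\Lambda$ computed for $\bar F=0$. Start from the interval $[0,F(\boldsymbol0)]$. While its length exceeds $4\varepsilon$, make $n$ independent runs of at most $B$ steps, with the midpoint as target. If a run finishes, its criterion value becomes the upper end. Otherwise the midpoint becomes the lower end.

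Each round multiplies the length by at most $3/4$. By Markov's inequality, a run with target at least $F(\boldsymbol z)$ finishes with probability at least $1/2$. So, except with probability $2^{-n}$ per round, the lower end never exceeds $F(\boldsymbol z)$. After $O(\Lambda)$ rounds we have a point with $F(\boldsymbol x)\le F(\boldsymbol z)+4\varepsilon$.

## IV. Lower bounds and comparisons

### A. Every solution profile

In this section the lower bounds use $\gamma_i=0$. Let $\mathcal F(\boldsymbol z)$ be the class of nonnegative convex differentiable functions that satisfy (4) and vanish at some permutation of $\boldsymbol z$.

A *selection method* starts at zero and at each step does the following:

- It chooses a coordinate $i$, using all past observations and its own randomness, and observes $\partial_if(\boldsymbol x)$.
- It sets $x_i\leftarrow x_i-\eta\,\partial_if(\boldsymbol x)$ with any $\eta\in[0,1]$, and observes the new value of $f$.

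The method may know $\boldsymbol z$ and $f(\boldsymbol0)$, but not the permutation. Its computations are unrestricted. It is *nonadaptive* if its sequence of coordinates is independent of the observations, as with fixed probabilities or cyclic sweeps.

Let $K(\boldsymbol z,\varepsilon)$ be the infimum, over selection methods, of the worst expected number of steps needed to reach $f\le\varepsilon$ on $\mathcal F(\boldsymbol z)$. Let $K_0(\boldsymbol z,\varepsilon)$ be the same quantity for nonadaptive methods.

*Theorem 2:* There are absolute constants $c,C>0$ such that, for every $N$, every nonzero $\boldsymbol z\in\mathbb R^N$ and every $0<\varepsilon\le\|\boldsymbol z\|_2^2/8$,

$$c\left(NT_\varepsilon(\boldsymbol z)+\frac{\|\boldsymbol z\|_1^2}{\varepsilon}\right)\le K(\boldsymbol z,\varepsilon)\le C\left(NT_\varepsilon(\boldsymbol z)+\frac{\|\boldsymbol z\|_1^2}{\varepsilon}\ln^2\frac{\|\boldsymbol z\|_1^2}{\varepsilon}\right),\tag{13}$$

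$$K_0(\boldsymbol z,\varepsilon)\ge c\,N\|\boldsymbol z\|_2^2/\varepsilon.\tag{14}$$

■

The proof is in Appendix B. The criterion that forces the term $NT_\varepsilon(\boldsymbol z)$ is piecewise quadratic.

### B. Least squares and methods with momentum

For common profiles, the leading term is necessary even for LS and for a wider class of methods. Following [19], call a method *zero-respecting* if all its query points and its output are supported on coordinates that have already returned a nonzero partial derivative. The usual accelerated coordinate and gradient methods started at zero are of this type. A full gradient counts as $N$ steps. We write $z_{(j)}$ for the $j$-th largest magnitude in $\boldsymbol z$.

*Theorem 3:* Let $1\le m\le N/2$ and $0<\varepsilon<z_{(m)}^2/(4m)$. For every zero-respecting method, there is a consistent LS problem, with columns of norm at most one and solved by a permutation of $\boldsymbol z$, on which the method needs at least $mN/4$ expected steps to reach $f\le\varepsilon$. ■

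For $s$-sparse vectors with $s\le N/2$ and small $\varepsilon$, this gives $\Omega(Ns)$. For $z_{(j)}=j^{-\alpha}$ with fixed $\alpha>1/2$, small $\varepsilon$ and large $N$, it gives $\Omega(N\varepsilon^{-1/(2\alpha+1)})$. Both match $NT_\varepsilon(\boldsymbol z)$.

### C. Comparisons

When $N\ge\rho^2\Lambda^2/\varepsilon$, CRCD needs $O(T_\varepsilon(\boldsymbol z))$ passes. Table I bounds this number for $\varepsilon\le1$. The second row follows from Stechkin's inequality $\sigma_s(\boldsymbol z)\le s^{1/2-1/q}\|\boldsymbol z\|_q$, and the third from $\sigma_s(\boldsymbol z)\le\sqrt L\,e^{-s/L}$.

**Table I. Number of passes for several profiles**

| Profile | Upper bound on $T_\varepsilon(\boldsymbol z)$ |
|---|---|
| arbitrary | $\lceil\Vert\boldsymbol z\Vert_2/\sqrt\varepsilon\rceil$ |
| $\Vert\boldsymbol z\Vert_q\le1$, $0<q\le2$ | $\lceil\varepsilon^{-q/(q+2)}\rceil$ |
| $z_{(j)}\le e^{-j/L}$, $L\ge1$ | $\lceil L(1+\frac12\ln(1/\varepsilon))\rceil$ |
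| $s$ nonzero entries | $s$ |

The first row is the rate associated with momentum [5], and is the square root of the number of passes that (14) forces without adaptation. The other rows improve its dependence on $\varepsilon$. The advantage requires compressibility or large dimension. If all entries have equal magnitude, then $\|\boldsymbol z\|_1^2=N\|\boldsymbol z\|_2^2$, and (13) shows that adaptive methods also obey (14).

## V. Conclusions

We have characterized the cost of coordinate descent under the best selection rule, for every solution profile and a known target value. In large dimension, the number of passes is determined, up to a constant, by where the best $s$-term approximation error falls below $s\sqrt\varepsilon$. It is attained by probabilities made of a floor and a share of past progress, together with an acceptance test.

A squared logarithm separates the bounds on the dimension-free term. The criterion was fixed throughout, so tracking a time-varying criterion, as in [1], is not covered. The constants were not optimized and the algorithm was not tested numerically.

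## Appendix A. Proof of convergence

Fix a reference vector $\boldsymbol z$ and an integer $n$. All sums over $k$ run over the first $\min(\tau,n)$ steps, and $K=E\{\min(\tau,n)\}$. The quantities $\Delta,d_i,\delta_i,r_i,w_i,\pi_i$ are evaluated just before step $k$, for every coordinate, and $i_k$ is the coordinate drawn. If $h_i\ge0$ is determined by the history before step $k$, conditioning on that history gives

$$E\sum_k\sum_i\pi_ih_i=E\sum_kh_{i_k}.\tag{15}$$

*Lemma 1:* On every run,

$$\sum_kr_{i_k}\le\Lambda,\qquad\sum_k\frac{r_{i_k}}{\Delta}\le\frac2\varepsilon.\tag{16}$$

Before every step, $|x_i|\le4\rho w_i$ for all $i$. Every coordinate that has been updated has $w_i\ge\varepsilon/(8\rho^2)$.

*Proof.* The function minimized in (7) is 1-strongly convex, so $\delta_i\ge d_i^2/2$.

At a step that does not end the algorithm, the new gap satisfies $\varepsilon<\Delta^+\le(1-r_{i_k})\Delta$. Hence

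$$r_{i_k}\le\ln\frac{\Delta}{\Delta^+},\qquad\frac{r_{i_k}}\Delta\le\frac1{\Delta^+}-\frac1\Delta.\tag{17}$$

These inequalities telescope. The final step adds at most $1$ and $1/\varepsilon$, respectively, which proves (16).

The first update of a coordinate starts from $x_i=0$, so it is long. It earns credit at least $\min\{\Delta/(8\rho^2),1\}\ge\varepsilon/(8\rho^2)$.

We prove $|x_i|\le4\rho w_i$ by induction over the nonfinal updates, for which $r_i=\delta_i/\Delta$. A long update has

$$|d_i|\le\frac{2\delta_i}{|d_i|}\le4\rho r_i,$$

so it preserves the inequality. Any other update has $d_ix_i<0$, and so $|x_i+d_i|\le\max\{|x_i|,|d_i|\}$. It also has $|d_i|<\Delta/(2\rho)$. Since the gap never increases, it is shorter than the first update of that coordinate, whose length is at most $4\rho w_i$. ■

Put $q_i=\Lambda/N+w_i$. Since $W\le\Lambda$,

$$\pi_i\ge\frac{q_i}{2\Lambda}=\frac1{2N}+\frac{w_i}{2\Lambda}.\tag{18}$$

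We call coordinate $i$ *undersampled* at a step if $r_i>q_i$.

*Lemma 2:* For every $i$,

$$E\sum_k\mathbf 1\{r_i>q_i\}\le4N,\qquad E\sum_kr_i\mathbf 1\{r_i\le q_i\}\le10\Lambda^2.\tag{19}$$

*Proof.* By (15) and (18), the first expectation is at most

$$2\Lambda\,E\sum_{k:\,i_k=i}\frac{\mathbf 1\{r_i>q_i\}}{q_i}.$$

The value $q_i$ starts at $\Lambda/N$, never decreases, and at least doubles after each nonzero term. So the sum is at most $2N/\Lambda$.

Similarly, the second expectation is at most

$$2\Lambda\,E\sum_{k:\,i_k=i}\frac{r_i}{q_i}\mathbf 1\{r_i\le q_i\}.$$

The first update of coordinate $i$ contributes at most 1 to the sum. After it, $\varepsilon/(8\rho^2)\le q_i\le2\Lambda$ by Lemma 1. Since $t\le\log_2(1+t)$ on $[0,1]$, each later term is at most the corresponding increase of $\log_2q_i$. The sum is therefore at most

$$1+\log_2\frac{16\Lambda\rho^2}{\varepsilon}\le5+\frac{2(\Lambda-1)}{\ln2}\le5\Lambda.\qquad■$$

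*Proposition 1:* At every step where $r_i<1$ for all $i$,

$$\frac12\le\frac{8\rho^2}\varepsilon\sum_iw_ir_i+4\rho\sum_iw_i\sqrt{\frac{2r_i}\Delta}+\sum_i|z_i|\sqrt{\frac{2r_i}\Delta}.\tag{20}$$

*Proof.* Optimality in (7) means that $-(g_i+d_i)$ is a subgradient of $\gamma_i|\cdot|$ at $x_i+d_i$. Thus

$$\gamma_i|z_i|\ge\gamma_i|x_i+d_i|-(g_i+d_i)(z_i-x_i-d_i).$$

Together with the convexity of $f$, (5) and (8), this gives

$$\Delta\le\sum_i\big[g_i(x_i-z_i)+\gamma_i(|x_i|-|z_i|)\big]\le\sum_i\big[\delta_i-\tfrac12d_i^2-d_ix_i+d_iz_i\big].\tag{21}$$

Suppose that $d_ix_i\ge0$. Then $\delta_i=d_i^2/2$. This is clear if $d_i=0$. Otherwise it follows from $|x_i+d_i|-|x_i|=|d_i|$ and $g_i+d_i+\gamma_i\operatorname{sgn}d_i=0$. So the $i$-th term on the right of (21) is at most $|d_i||z_i|$. All inadmissible coordinates are of this type, and by (9) and (5) they contribute at most $\Delta/2$ in total.

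Suppose now that $d_ix_i<0$. The coordinate is admissible and has already been updated. By Lemma 1, its term is at most

$$\frac{8\rho^2}\varepsilon w_i\delta_i+4\rho w_i|d_i|+|z_i||d_i|.$$

For admissible coordinates, $\delta_i=r_i\Delta$ and $|d_i|\le\sqrt{2r_i\Delta}$. Subtracting $\Delta/2$ and dividing by $\Delta$ gives (20). ■

*Proof of Theorem 1.* Let $s=T_\varepsilon(\boldsymbol z)$ and let $\mathcal H$ index the $s$ largest entries of $\boldsymbol z$ in magnitude. Call a step *bad* if some coordinate in $\mathcal H$ is undersampled, or if some coordinate has $r_i=1$.

Drawing a coordinate with $r_i=1$ ends the algorithm. By (15) and $\pi_i\ge1/(2N)$, the second cause accounts for at most $2N$ steps in expectation. By Lemma 2, the first accounts for at most $4Ns$.

Sum (20) over the steps that are not bad and take expectations. The left side is at least $(K-4Ns-2N)/2$. We split the right side into four nonnegative parts and bound each by its sum over all steps.

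*i) First term.* By (18), (15) and (16), we have $E\sum_k\sum_iw_ir_i\le2\Lambda^2$. The contribution is at most $16\rho^2\Lambda^2/\varepsilon$.

*ii) Second term.* The Cauchy–Schwarz inequality, $W\le\Lambda$ and $w_i\le2\Lambda\pi_i$ give

$$\sum_iw_i\sqrt{\frac{2r_i}\Delta}\le2\Lambda\Big(\sum_i\frac{\pi_ir_i}\Delta\Big)^{1/2}.$$

Apply Cauchy–Schwarz again, over steps and outcomes, and use (15) and (16). The contribution is at most $8\rho\Lambda\sqrt{2K/\varepsilon}$.

*iii) Third term, coordinates that are not undersampled.* By $\Delta>\varepsilon$, Cauchy–Schwarz and (19),

$$E\sum_k\mathbf 1\{r_i\le q_i\}\sqrt{\frac{2r_i}\Delta}\le\Lambda\sqrt{\frac{20K}\varepsilon}.$$

The contribution is at most $\rho\Lambda\sqrt{20K/\varepsilon}$.

*iv) Third term, undersampled coordinates.* At a step that is not bad, these lie outside $\mathcal H$. Their contribution is at most

$$\Big(\sum_{i\notin\mathcal H}z_i^2\,E\sum_k\mathbf 1\{r_i>q_i\}\Big)^{1/2}\Big(E\sum_k\sum_i\frac{2r_i}\Delta\Big)^{1/2}\le\sqrt{4N\sigma_s^2(\boldsymbol z)}\,\sqrt{\frac{8N}\varepsilon}.$$

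The first factor uses (19). The second uses $1\le2N\pi_i$, (15) and (16). Since $\sigma_s(\boldsymbol z)\le s\sqrt\varepsilon$, the product is at most $6Ns$.

As $8\sqrt2+\sqrt{20}<16$, the four bounds give

$$\frac K2\le8Ns+N+\frac{16\rho^2\Lambda^2}\varepsilon+16\rho\Lambda\sqrt{\frac K\varepsilon}.$$

The last term is at most $K/4+256\rho^2\Lambda^2/\varepsilon$. Since $K$ is finite, it follows that

$$K\le32Ns+4N+1088\rho^2\Lambda^2/\varepsilon.$$

Letting $n\to\infty$ proves (12).

Finally, by (17), every long nonfinal update increases $1/\Delta$ by at least $\delta_i/\Delta^2\ge1/(8\rho^2)$. There are thus at most $1+8\rho^2/\varepsilon$ long updates, and each nonzero coefficient needs one. ■

## Appendix B. Proofs of the lower bounds

We place the entries of $\boldsymbol z$, labeled by their ranks, in uniformly random positions, and denote the permuted vector again by $\boldsymbol z$. A lower bound on the average over placements holds for at least one placement. The *energy* of a group of entries is the sum of their squares.

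*Lemma 3:* Let $N'$ labeled entries be placed uniformly at random in $N'$ positions. Suppose that a method inspects one position at a time and that its observations depend only on the entries at inspected positions. Fix a group of entries with positive energy. The expected number of inspections needed to find more than a third of that energy is at least $N'/12$.

*Proof.* Each newly inspected position holds a uniformly random entry among those not yet seen. After $n=\lfloor N'/6\rfloor$ inspections, the expected fraction of the energy found is therefore at most $1/6$. By Markov's inequality, with probability at least $1/2$ the method needs at least $n+1>N'/6$ inspections. ■

*Proof of Theorem 2.*

*i) Upper bound.* With $\bar F=0$ and $\rho=\|\boldsymbol z\|_1$, CRCD is a selection method. The origin is the convex combination of the points $\boldsymbol z-\rho\operatorname{sgn}(z_i)\boldsymbol e_i$ with weights $|z_i|/\rho$. Since $\nabla f(\boldsymbol z)=\boldsymbol0$, condition (4) gives $f\le\rho^2/2$ at each of these points. So $f(\boldsymbol0)\le\rho^2/2$ and $\Lambda=1+\ln(\rho^2/\varepsilon)$. Theorem 1 now gives the upper bound in (13).

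*ii) The term $\|\boldsymbol z\|_1^2/\varepsilon$ and the bound (14).* Let $\boldsymbol u$ be either $\operatorname{sgn}(\boldsymbol z)/\|\boldsymbol z\|_1$ or $\boldsymbol z/\|\boldsymbol z\|_2^2$, and take

$$f(\boldsymbol x)=4\varepsilon(1-\boldsymbol u^T\boldsymbol x)^2.\tag{22}$$

In both cases $\boldsymbol u^T\boldsymbol z=1$ and $\|\boldsymbol u\|_\infty\le1/\|\boldsymbol z\|_2$, so $f\in\mathcal F(\boldsymbol z)$.

An update of length $|d|$ with $\eta\in[0,1]$ decreases $f$ by at least $d^2/2$. The squared lengths of all updates thus sum to at most $8\varepsilon$. Reaching $f\le\varepsilon$ requires $\boldsymbol u^T\boldsymbol x\ge1/2$, and so, by Cauchy–Schwarz,

$$\sum_ku_{i_k}^2\ge\frac1{32\varepsilon}.\tag{23}$$

For the first choice of $\boldsymbol u$, this takes at least $\|\boldsymbol z\|_1^2/(32\varepsilon)$ steps.

For the second choice and a nonadaptive method, the first $n$ terms of (23) have expected sum $n/(N\|\boldsymbol z\|_2^2)$. By Markov's inequality, more than $N\|\boldsymbol z\|_2^2/(64\varepsilon)$ steps are needed with probability at least $1/2$. This proves (14).

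*iii) A criterion for the term $NT$, where $T=T_\varepsilon(\boldsymbol z)$.* If $T\le16$, take $f=\frac12\|\boldsymbol x-\boldsymbol z\|_2^2$. Reaching $f\le\varepsilon$ requires inspecting at least three quarters of the energy of $\boldsymbol z$. Lemma 3 gives $N/12\ge NT/192$ expected steps.

Assume now $T\ge17$ and put $m=4\lfloor(T-1)/16\rfloor$. Then $m\ge T/8$, and by the minimality of $T$,

$$\sigma_m(\boldsymbol z)\ge\sigma_{T-1}(\boldsymbol z)>(T-1)\sqrt\varepsilon\ge4m\sqrt\varepsilon.\tag{24}$$

In particular, $N>m$. Split the entries into $m$ blocks, block $j$ containing the ranks $j,j+m,j+2m,\dots$. Let $\boldsymbol x_j,\boldsymbol z_j$ be the restrictions to block $j$. For $l\ge0$, the entry of rank $j+lm$ dominates those of ranks $(l+1)m+1,\dots,(l+2)m$. Hence

$$\|\boldsymbol z_j\|_2^2\ge\beta^2\triangleq\sigma_m^2(\boldsymbol z)/m.$$

Put $\theta=1/(2m)$, $v_0=1$, $P_{m+1}=0$ and, for $j=1,\dots,m$,

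$$y_j=\frac{\boldsymbol z_j^T\boldsymbol x_j}{\|\boldsymbol z_j\|_2^2},\qquad v_j=(1-j\theta)y_j,\qquad P_j=\max\{v_{j-1}-v_j-\theta,\,0\}.$$

The criterion is

$$f(\boldsymbol x)=\frac12\sum_{j=1}^m\|\boldsymbol x_j-y_j\boldsymbol z_j\|_2^2+\frac{\beta^2}4\sum_{j=1}^mP_j^2.\tag{25}$$

It is convex, differentiable and zero at $\boldsymbol z$. Along coordinate $i$ of block $j$, its second derivative is at most

$$1-\frac{z_i^2}{\|\boldsymbol z_j\|_2^2}+\frac{\beta^2z_i^2}{\|\boldsymbol z_j\|_2^4}\le1.$$

So $f\in\mathcal F(\boldsymbol z)$. If $\boldsymbol x_m=\boldsymbol0$, then $\sum_jP_j\ge1-m\theta=1/2$, and by (24),

$$f(\boldsymbol x)\ge\frac{\beta^2}{16m}>\varepsilon.\tag{26}$$

*iv) The blocks become visible one at a time.* Coordinates with $z_i=0$ never move. For any other coordinate $i$ of block $j$, let $\xi_i=(1-j\theta)x_i/z_i$. Then $v_j$ is the average of these $\xi_i$ with weights proportional to $z_i^2$. Differentiating (25) shows that an update replaces $\xi_i$ by $(1-\eta)\xi_i+\eta\Gamma_j$, where

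$$\Gamma_j=v_j+\kappa_j(P_j-P_{j+1}),\qquad\kappa_j=\frac{\beta^2(1-j\theta)^2}{2\|\boldsymbol z_j\|_2^2}\le\frac12.\tag{27}$$

Since $\kappa_j\le1/2$, the value $\Gamma_j$ is nondecreasing in each of $v_{j-1},v_j,v_{j+1}$.

Fix $p$ with $m/2\le p\le3m/4$. Let $t_p$ be the first time at which the changed coordinates of block $p$ hold more than a third of its energy. Put $h=(1-\theta)/p\le4\theta$ and $\bar v_j=1-jh$ for $0\le j\le p$, so that $\bar v_p=\theta$. We claim that, up to and including time $t_p$,

$$\xi_i\le\bar v_j\ \text{ in each block }j<p,\qquad\xi_i\le3\theta\ \text{ in block }p,\qquad\boldsymbol x_j=\boldsymbol0\ \text{ for }j>p.\tag{28}$$

This holds initially. Suppose that it holds at a time before $t_p$. Then $v_j\le\bar v_j$ for $j<p$. Also $v_p\le\theta=\bar v_p$, because the unchanged coordinates of block $p$ have $\xi_i=0$ and carry at least two thirds of the weight. There are three cases for the next update.

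- In a block $j>p$, we have $P_j=P_{j+1}=0$, so all partial derivatives vanish.
- In a block $j<p$, monotonicity and the constant slope of $\bar v$ give $\Gamma_j\le\bar v_j$.
- In block $p$, monotonicity gives $\Gamma_p\le\theta+\frac12\max\{h-\theta,0\}\le3\theta$.

This proves (28) by induction.

*v) Counting the steps.* By (26) and (28), $f>\varepsilon$ up to each time $t_p$. If some $t_p$ is infinite with positive probability, there is nothing more to prove. Otherwise, fix $p<3m/4$ and condition on the randomness of the method and on the placement of blocks $1,\dots,p$.

During the first $t_p$ steps, the later blocks stay at zero and return zero derivatives. These steps are therefore determined by the conditioning, and the remaining entries are still placed uniformly. Their number is

$$N'\ge\frac m4\left\lfloor\frac Nm\right\rfloor\ge\frac N8.$$

After time $t_p$, each of their positions keeps the value zero until it is inspected. So the observations depend on this placement only through the inspected entries. Lemma 3, applied to block $p+1$, gives $E\{t_{p+1}-t_p\}\ge N/96$. Summing over $p=m/2,\dots,3m/4-1$, we obtain

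$$E\{t_{3m/4}\}\ge\frac{mN}{384}\ge\frac{NT}{3072}.$$

The larger of this bound and the one from ii) is at least half their sum, which proves the lower bound in (13). ■

*Proof of Theorem 3.* Let $a_j$ be the position of the entry of rank $j$. Put $y_0=1$ and $y_j=x_{a_j}/z_{a_j}$, and take

$$f(\boldsymbol x)=\frac{z_{(m)}^2}4\sum_{j=1}^m(y_{j-1}-y_j)^2.$$

This is an LS criterion that vanishes at $\boldsymbol z$, and its Hessian has diagonal entries at most one. If $x_{a_m}=0$, then $f\ge z_{(m)}^2/(4m)>\varepsilon$.

Say that a position is *found* when it first returns a nonzero derivative. For a zero-respecting method, induction shows that the positions can be found only in the order $a_1,a_2,\dots,a_m$. The observations up to the time when $a_{j-1}$ is found depend on the placement only through $a_1,\dots,a_{j-1}$. Given these, $a_j$ is uniform among the other $N-j+1$ positions, and every other one of them returns zero until $a_j$ is found. Finding $a_j$ thus takes at least $(N-j+2)/2\ge N/4$ further steps in expectation. Summing over $j=1,\dots,m$ proves the theorem. ■
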